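\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Xx}{\mathcal X}
\newcommand{\Yy}{\mathcal Y}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Sharp sample complexity and finite-sample renormalization\\ of unbalanced entropic OT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbalanced entropic optimal transport (OT) is almost always solved between empirical measures. The available guarantees for the resulting plan are worst-case upper bounds. They do not identify how many samples a given problem needs, nor what is computed when there are fewer. This paper answers both questions for Kullback--Leibler marginal penalties. For arbitrary marginals, cost and sample size $n$, a deterministic convex problem gives the expected transported mass within a factor of two, and the expected plan within a bounded relative entropy. When the log-densities concentrate, the answer becomes explicit: the empirical plan behaves like a population plan with different parameters, in which sampling has converted marginal penalty into entropic regularization. For $d$ i.i.d.\ coordinates and $n$ exponential in $d$, the error of this description is $O(\log d)$ in relative entropy. The parameters are unchanged exactly when $\log n$ reaches the mutual information of the plan plus the larger of its two marginal divergences, and no estimator has a lower threshold in a local minimax sense. Paired samples add a memorization phase, which can raise the required sample size exponentially and make consistency non-monotone in $n$.
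\end{abstract}

\section{Introduction}

An unbalanced entropic transport problem is specified by an entropy parameter $\eta$ and two marginal penalties $\rho_1,\rho_2$. Andrade, Peyr\'e and Poon \cite{APP} proved that its empirical plan converges at rate $n^{-1/2}$, up to a logarithm, even when the two samples are drawn in dependent pairs. Their constant is exponential in the range of the cost divided by $\eta$. In high dimension, such a bound becomes informative only at very large sample sizes, and it does not say whether those sizes are needed.

We determine what the empirical plan estimates at a given sample size. The main finding is that undersampling changes the parameters of the problem. Let $F(\eta,\rho_1,\rho_2)$ be the optimal value of the population problem over plans of unit mass. Under a concentration condition, the normalized empirical plan is close to the population plan whose parameters $(\eta',\rho_1',\rho_2')$ maximize
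\begin{equation}\label{eq:intro}
F(\eta',\rho_1',\rho_2')-(2\eta'+\rho_1'+\rho_2')\log n ,
\end{equation}
subject to the rule that none of the four sums $\eta$, $\eta+\rho_1$, $\eta+\rho_2$, $\eta+\rho_1+\rho_2$ may decrease. The sample complexity is the value of $n$ at which the maximizer reaches $(\eta,\rho_1,\rho_2)$.

\subsection{Previous works}

\paragraph{Entropic optimal transport.}
In the balanced case, parametric rates are known for the value \cite{Gen,MN} and for the plan \cite{RS}. Their constants adapt to the simpler of the two marginals \cite{St,GH}, and other regularizers are treated in \cite{GNS}. Leung, Okada and Wong \cite{LOW} obtained minimax rates in $(n,\eta)$, up to logarithms, for the value and the coupling density on a cube of fixed dimension. These results bound the distance to the population solution over a class of problems. They do not describe the empirical plan when that distance is large.

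\paragraph{Unbalanced optimal transport.}
We use the entropy-transport model of \cite{LMS} with the regularization of \cite{CPSV}. Kullback--Leibler (KL) penalties are the usual choice, for example in single-cell analysis \cite{Sch}. They allow the mass of the plan to be separated from its shape, as is done for high-dimensional Gaussian measures in \cite{YZ}. The closest work is \cite{APP}, from which we take the plan-level loss and the paired sampling model. It gives upper bounds for a broad class of divergences on compact spaces.

\paragraph{Information thresholds and random energy models.}
Relative entropy governs the required sample size in channel resolvability \cite{Wy,HV} and in importance sampling \cite{CD}. The size-biased use of Jensen's inequality in our upper bounds comes from the resolvability literature; see \cite{HK}. For fixed marginals, the relation between codebook size and transport under a mutual information constraint is familiar in information theory \cite{SLY,BWO}. The replacement of a temperature by a higher effective one is the freezing transition of the random energy model \cite{De}. When $\rho_1=\rho_2=0$, our problem is a partition function similar to the nonhierarchical model of \cite{BK}. With positive penalties, the weights instead solve a nonlinear system that couples all sample points. To our knowledge, the resulting exchange between $\rho_i$ and $\eta$ has not been described before.

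\paragraph{Lower bounds and paired samples.}
Our lower bound for general estimators adapts the moment matching used for support-size estimation \cite{RRSS}. The memorization phase is related to the recovery of planted matchings \cite{KN}. Deleting the diagonal, which removes this phase, is an established practice for doubly stochastic affinities \cite{LCK}.

\subsection{Contribution}

Section~\ref{sec:effective} replaces the empirical problem by deterministic ones. Theorem~\ref{thm:equiv} needs no regularity, compactness or moment condition and allows any pairing of the samples. It determines every fractional moment of the empirical mass up to a universal factor, and the mean plan up to $(\rho_1+\rho_2)/\eta$ bits. Theorem~\ref{thm:renorm} is the main result. It proves the rule \eqref{eq:intro} for the mass and the plan, with a non-asymptotic error.

Section~\ref{sec:sample} derives the sample complexity. Theorem~\ref{thm:two} gives a necessary and sufficient condition for consistency along an arbitrary sequence of instances. For product instances, Theorem~\ref{thm:threshold} shows that the threshold is
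\[
\log n\approx \KL(\gamma|\gamma_1\otimes\gamma_2)+\max\{\KL(\gamma_1|\alpha),\KL(\gamma_2|\beta)\},
\]
where $\gamma$ is the normalized population plan, and that it is locally optimal among all estimators. Theorem~\ref{thm:paired} locates the additional transition caused by pairing.

All results concern KL penalties. We do not treat the other divergences covered by \cite{APP}.

\section{Unbalanced entropic OT}

This section fixes the notation and records the optimality conditions used throughout.

\begin{assumption}\label{ass:main}
The measures $\alpha,\beta$ are probability measures on standard Borel spaces $\Xx,\Yy$. The cost $c:\Xx\times\Yy\to[0,\infty)$ is measurable, and $\theta=(\eta,\rho_1,\rho_2)\in\Theta:=(0,\infty)\times[0,\infty)^2$.
\end{assumption}

This assumption is always in force. We write
\[
T=\eta+\rho_1+\rho_2,\qquad \mathbf e=(2,1,1),\qquad \ell(\theta)=\theta\cdot\mathbf e\in[T,2T].
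\]
A parameter $\theta'$ has first component $\eta'$ and sum $T'$, and similarly for other decorations.

\paragraph{Divergences.}
Let $|\mu|$ be the mass of $\mu$. We set $\KL(\mu|\nu)=\int\log\frac{d\mu}{d\nu}d\mu-|\mu|+|\nu|$ if $\mu\ll\nu$, and $+\infty$ otherwise. For a probability measure $\gamma$ with marginals $\gamma_1,\gamma_2$, put
\[
H=\KL(\gamma|\alpha\otimes\beta),\quad A=\KL(\gamma_1|\alpha),\quad B=\KL(\gamma_2|\beta),\quad I=\KL(\gamma|\gamma_1\otimes\gamma_2).
\]
These functionals are lower semicontinuous in total variation, and $H=I+A+B$.

\paragraph{Primal problem.}
The population plan $\pi^\star$ minimizes
\begin{equation}\label{eq:uot}
\langle c,\pi\rangle+\eta\KL(\pi|\alpha\otimes\beta)+\rho_1\KL(\pi_1|\alpha)+\rho_2\KL(\pi_2|\beta)
\end{equation}
over nonnegative measures. At $\pi=t\gamma$ with $|\gamma|=1$, this equals $tJ_\theta(\gamma)+T(t\log t-t+1)$, where
\[
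J_\theta(\gamma)=\langle c,\gamma\rangle+\eta H(\gamma)+\rho_1A(\gamma)+\rho_2B(\gamma).
\]
Let $\gamma^\theta$ be the minimizer of $J_\theta$ and $F(\theta)$ its minimum. Then
\[
\pi^\star=m\,\gamma^\theta,\qquad m=e^{-F(\theta)/T}.
\]
Rescaling $\alpha$ or $\beta$, or adding a constant to $c$, multiplies the population and empirical plans by the same factor. Unit masses are therefore no restriction, and errors should be measured relative to $m$. The definition of $J_\theta$ also gives a comparison with any other pair of probability marginals:
\begin{equation}\label{eq:compare}
\tilde\alpha\ge a\alpha,\ \ \tilde\beta\ge a\beta\quad\Longrightarrow\quad \tilde J_\theta\le J_\theta+\ell(\theta)\log(1/a)\ \text{ and }\ \tilde m\ge a^2m .
\end{equation}

\paragraph{Optimality conditions.}
Let $p,r_1,r_2$ be the densities of $\gamma^\theta$ and of its marginals with respect to $\alpha\otimes\beta$, $\alpha$ and $\beta$. Define
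\[
V=(\log p,\log r_1,\log r_2),\qquad \bar V(\theta)=\int V\,d\gamma^\theta=(H,A,B)(\gamma^\theta).
\]
The dual potentials of \cite{APP} are $-\rho_i\log(mr_i)$. The following facts are standard for bounded costs.

\begin{prop}[Gibbs identity]\label{prop:gibbs}
\begin{enumerate}
\item[(i)] The minimizer $\gamma^\theta$ exists and is unique. Moreover $p>0$ and
\begin{equation}\label{eq:gibbs}
c+\theta\cdot V=F(\theta)\qquad(\alpha\otimes\beta)\text{-a.e.}
\end{equation}
Conversely, a probability measure with bounded log-densities $V$ for which $c+\theta\cdot V$ is constant equals $\gamma^\theta$.
\item[(ii)] The maps $F$ and $\bar V$ are continuous on $\Theta$.
\item[(iii)] If $c$ is bounded, then $|V|_\infty\le3\|c\|_\infty/\eta$ a.e.
\end{enumerate}
\end{prop}

\begin{proof}
(i) For large $M$, $J_\theta$ is finite at $\nu_M=(\alpha\otimes\beta)(\,\cdot\mid c\le M)$. Lemma~\ref{lem:csiszar} gives existence, uniqueness and
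\begin{equation}\label{eq:growth}
\eta\KL(\nu|\gamma^\theta)\le J_\theta(\nu)-F(\theta).
\end{equation}
Taking $\nu=\nu_M$ shows that $p>0$ a.e. If $\phi$ is bounded and has mean zero under $\gamma^\theta$, the derivative of $J_\theta((1+t\phi)\gamma^\theta)$ at $t=0$ is $\int\phi\,(c+\theta\cdot V)\,d\gamma^\theta$. It vanishes for all such $\phi$, which gives \eqref{eq:gibbs}. For $\gamma$ as in the converse,
\[
J_\theta(\nu)-J_\theta(\gamma)=\eta\KL(\nu|\gamma)+\rho_1\KL(\nu_1|\gamma_1)+\rho_2\KL(\nu_2|\gamma_2)\ge0.
\]

(ii) Let $\theta_k\to\theta$. We have $F(\theta_k)\le J_{\theta_k}(\gamma^\theta)\to F(\theta)$, so $\bar V(\theta_k)$ is bounded. Hence $J_\theta(\gamma^{\theta_k})=F(\theta_k)+o(1)\to F(\theta)$, and $\gamma^{\theta_k}\to\gamma^\theta$ in total variation by \eqref{eq:growth}. Now
\[
J_\theta=\langle c,\cdot\rangle+\eta I+(\eta+\rho_1)A+(\eta+\rho_2)B
\]
is a sum of lower semicontinuous terms with positive coefficients. Since the sum converges, each term does.

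(iii) Solving \eqref{eq:gibbs} for $p$ and integrating in $y$ gives $r_1^{1+\rho_1/\eta}=\int e^{(F-c)/\eta}r_2^{-\rho_2/\eta}d\beta$. The oscillation of $\log r_1$ is thus at most $\|c\|_\infty/(\eta+\rho_1)$. So is $|\log r_1|$, because $r_1$ is a probability density. The same argument applies to $r_2$. Finally, \eqref{eq:gibbs} and $0\le F\le\|c\|_\infty$ bound $\log p$.
\end{proof}

\paragraph{Empirical problem.}
As in \cite{APP}, the pairs $(z_i,w_i)_{i\le n}$, with $n\ge2$, are i.i.d.\ from a coupling $\xi$ of $\alpha$ and $\beta$. For a probability matrix $\Gamma$ on $[n]^2$, with $\Ent$ the Shannon entropy, set
\[
J^n_\theta(\Gamma)=\sum_{ij}\Gamma_{ij}c(z_i,w_j)+\theta\cdot v(\Gamma),\qquad
v(\Gamma)=\mathbf e\log n-\big(\Ent\,\Gamma,\Ent\,\Gamma_1,\Ent\,\Gamma_2\big).
\]
Let $\Gamma^n$ be the minimizer and $F^n$ the minimum. The solution of \eqref{eq:uot} for the empirical marginals is
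\[
\pi^n=m^n\gamma^n,\qquad m^n=e^{-F^n/T},\qquad \gamma^n=\sum_{ij}\Gamma^n_{ij}\delta_{(z_i,w_j)}.
\]
A subscript $S$ means that the minimization is restricted to matrices supported on $S\subset[n]^2$. Several statements hold in the following two situations at once.

\begin{assumption}[Decoupled sampling]\label{ass:dec}
Either $\xi=\alpha\otimes\beta$ and $S=[n]^2$, or $\xi$ is arbitrary and $S=\{(i,j):i\ne j\}$.
\end{assumption}

Under this assumption we omit the subscript $S$. In both cases $(z_i,w_j)\sim\alpha\otimes\beta$ for every $(i,j)\in S$. The diagonal is restored in Subsection~\ref{sec:paired}.

\section{Effective formulation of the empirical problem}\label{sec:effective}

A matrix entry cannot exceed its row sum, and a row sum cannot exceed the total mass. Population plans obey no such constraints. We show that, up to constants, these constraints account for the whole effect of sampling.

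\subsection{A deterministic equivalent}

Let $\mu_n=(1-\frac1n)\alpha\otimes\beta+\frac1n\xi$. For a probability measure $\gamma$, define
\begin{gather*}
\mathcal A_n(\gamma)=\sup\int\log\Big(u_1+\frac kn\Big)d\gamma,\qquad
\mathcal B_n(\gamma)=\sup\int\log\Big(u_2+\frac kn\Big)d\gamma,\\
\mathcal C_n(\gamma)=\sup\int\log\Big(1+\frac{u_1+u_2}n+\frac k{n^2}\Big)d\gamma .
\end{gather*}
The suprema run over probability densities $u_1(x),u_2(y),k(x,y)$ with respect to $\alpha,\beta,\mu_n$ that are bounded away from zero. The three functionals are nonnegative, convex and lower semicontinuous. Mixing with the constant density shows that they also dominate the corresponding integrals for arbitrary densities.

They are nearly explicit. If $\KL(\gamma|\mu_n)<\infty$, and $p=d\gamma/d\mu_n$, $r_1$, $r_2$ are the densities of $\gamma$ and its marginals, then
\begin{equation}\label{eq:explicit}
\begin{gathered}
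0\le\mathcal A_n(\gamma)-\int\log\Big(r_1+\frac pn\Big)d\gamma\le\log2,\\
0\le\mathcal C_n(\gamma)-\int\log\Big(1+\frac{r_1+r_2}n+\frac p{n^2}\Big)d\gamma\le\log4,
\end{gathered}
\end{equation}
and likewise for $\mathcal B_n$. Indeed, $(u_1+k/n)/(r_1+p/n)\le u_1/r_1+k/p$ has $\gamma$-integral at most $2$, and Jensen's inequality applies. For $\mathcal C_n$ there are four such terms.

\begin{thm}[Deterministic equivalent on every instance]\label{thm:equiv}
Let $\xi$ be any coupling and $q\in(0,1]$. Set $\tau=T/q$ and $\rho_0=\tau-T$. The convex functional
\[
\mathcal J_n(\gamma)=\langle c,\gamma\rangle+\eta\KL(\gamma|\mu_n)+\rho_1\mathcal A_n(\gamma)+\rho_2\mathcal B_n(\gamma)+\rho_0\mathcal C_n(\gamma)
\]
has a unique minimizer $\gamma_*$ among probability measures. With $\Psi_n=\mathcal J_n(\gamma_*)$,
\begin{equation}\label{eq:moments}
\tfrac12\,e^{-\Psi_n/\tau}\le\EE[(m^n)^q]\le4\,e^{-\Psi_n/\tau}.
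\end{equation}
Furthermore, $\bar\gamma=\EE[(m^n)^q\gamma^n]/\EE[(m^n)^q]$ satisfies
\[
\KL(\bar\gamma|\gamma_*)\le\frac{\rho_1+\rho_2+3\rho_0}{\eta}\log2 .
\]
For $q=1$ we have $\rho_0=0$ and $\bar\gamma=\EE\pi^n/\EE m^n$, and the constants in \eqref{eq:moments} improve to $1$ and $2$.
\end{thm}

\begin{proof}
By \eqref{eq:explicit}, $\mathcal J_n$ is finite at $\mu_n(\,\cdot\mid c\le M)$ for large $M$, so Lemma~\ref{lem:csiszar} applies.

\step{Step 1: Lifting to the sample space.}
Write $\omega$ for the sample. Let $(\mathsf i,\mathsf j)$ be uniform on $[n]^2$ and independent of $\omega$. Then $(X,Y)=(z_{\mathsf i},w_{\mathsf j})$ has law $\mu_n$. For a function $D(\omega,\mathsf i,\mathsf j)\ge0$ of mean one, put
\[
D_0=\EE[D|\omega],\qquad D_1=\EE[D|\omega,\mathsf i],\qquad D_2=\EE[D|\omega,\mathsf j],
\]
and
\[
\mathcal L(D)=\EE[D\,c(X,Y)]+\eta\,\EE[D\log D]+\sum_{a=0}^2\rho_a\EE[D_a\log D_a].
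\]
Write $D=n^2D_0\Gamma_{\mathsf{ij}}$ with $\Gamma=\Gamma(\omega)$ a probability matrix. Expanding the logarithms gives
\[
\mathcal L(D)=\EE[D_0J^n_\theta(\Gamma)]+\tau\,\EE[D_0\log D_0].
\]
By the Gibbs variational principle, $\min\mathcal L=-\tau\log\EE[(m^n)^q]$. The minimum is attained at $\Gamma=\Gamma^n$ and $D_0\propto(m^n)^q$.

\step{Step 2: From the sample to the population.}
Let $D$ be this minimizer and $Q=D\,\PP$. Under $Q$, the pair $(X,Y)$ has law $\bar\gamma$. Data processing gives $\KL(\bar\gamma|\mu_n)\le\EE[D\log D]$. For $a=1,2$ we have $D\le nD_a$ and $D_a\le nD_0$. Therefore
\[
\EE_Q\frac{u_1+k/n}{D_1}\le\EE_Q\Big[\frac{u_1}{D_1}+\frac kD\Big]\le2
\]
and
\[
\EE_Q\frac{1+(u_1+u_2)/n+k/n^2}{D_0}\le\EE_Q\Big[\frac1{D_0}+\frac{u_1}{D_1}+\frac{u_2}{D_2}+\frac kD\Big]\le4 .
\]
Jensen's inequality yields $\mathcal A_n(\bar\gamma)\le\EE[D_1\log D_1]+\log2$, the same bound for $\mathcal B_n$ with $D_2$, and $\mathcal C_n(\bar\gamma)\le\EE[D_0\log D_0]+\log4$. Thus
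\begin{equation}\label{eq:down}
\mathcal J_n(\bar\gamma)\le\min\mathcal L+(\rho_1+\rho_2+2\rho_0)\log2 .
\end{equation}

\step{Step 3: From the population to the sample.}
Let $p,r_1,r_2$ be the densities of $\gamma_*$, and now take $D=p(X,Y)$. By conditional Jensen,
\[
\EE[D_a\log D_a]=\EE[D\log D_a]\le\int\log\EE[D_a|X,Y]\,d\gamma_* .
\]
Fix $(\mathsf i,\mathsf j)=(i,j)$. In $D_1=\frac1n\sum_lp(z_i,w_l)$, each term with $l\ne j$ has the same conditional mean given $(z_i,w_j)$ as given $z_i$. Since $\frac1n\sum_l\EE[p(z_i,w_l)|z_i]=r_1(z_i)$, we obtain $\EE[D_1|X,Y]\le r_1+p/n$. The bound for $D_2$ is symmetric.

For $D_0$, put $\Sigma_i=\frac1{2n}\sum_l(p(z_i,w_l)+p(z_l,w_i))$ and define probability densities by
\[
u_1(z_i)=\EE[\Sigma_i|z_i],\qquad u_2(w_j)=\EE[\Sigma_j|w_j],\qquad
k=\tfrac12\EE[p(z_{\mathsf i},w_{\mathsf j})+p(z_{\mathsf j},w_{\mathsf i})|X,Y].
\]
Consider a term of $D_0=n^{-2}\sum p(z_{i'},w_{j'})$ other than $(i,j)$ and $(j,i)$. There are three possibilities. It is independent of $(z_i,w_j)$; or it occurs in $\Sigma_i$ and its conditional mean depends only on $z_i$; or it occurs in $\Sigma_j$ and its conditional mean depends only on $w_j$. Hence
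\[
\EE[D_0|X,Y]\le1+\frac{2(u_1+u_2)}n+\frac{2k}{n^2}.
\]
These bounds give
\begin{equation}\label{eq:up}
\min\mathcal L\le\Psi_n+\rho_0\log2 .
\end{equation}
All the claims follow from \eqref{eq:down}, \eqref{eq:up} and the inequality $\mathcal J_n(\bar\gamma)\ge\Psi_n+\eta\KL(\bar\gamma|\gamma_*)$ of Lemma~\ref{lem:csiszar}.
\end{proof}

\subsection{Renormalized parameters}

If the log-densities in \eqref{eq:explicit} are close to their means, the effective problem depends only on $\langle c,\gamma\rangle$, $H$, $A$ and $B$. We now solve this reduced problem.

For $\theta'\in\Theta$, write $\theta'\succeq\theta$ if
\[
\eta'\ge\eta,\qquad \eta'+\rho_i'\ge\eta+\rho_i\quad(i=1,2),\qquad T'\ge T .
\]
This is equivalent to $(\rho_1-\rho_1')_++(\rho_2-\rho_2')_+\le\eta'-\eta$. In turn, this says that $\theta'-\theta$ is a nonnegative combination of $(1,-1,0)$, $(1,0,-1)$, $(0,1,0)$ and $(0,0,1)$. For $L>0$, let
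\[
\mathcal V_L=\{(v_0,v_1,v_2):\ v_0-L\le v_i\le L\text{ for }i=1,2\}.
\]
Checking the four generators gives
\begin{equation}\label{eq:cone}
(\theta'-\theta)\cdot v\le L\,(\ell(\theta')-\ell(\theta))\qquad\text{for all }v\in\mathcal V_L,\ \theta'\succeq\theta .
\end{equation}
Every probability matrix satisfies $v(\Gamma)\in\mathcal V_{\log n}$, because $0\le\Ent\,\Gamma_i\le\Ent\,\Gamma$. Define
\begin{equation}\label{eq:Phi}
\Phi(L)=\max_{\theta'\succeq\theta}\big\{F(\theta')-L\,(\ell(\theta')-\ell(\theta))\big\},\qquad
L^\star=\big(I+\max\{A,B\}\big)(\gamma^\theta).
\end{equation}
We call any maximizer $\theta_L$ a \emph{renormalized parameter}.

\begin{prop}[Structure of the renormalized problem]\label{prop:kkt}
\begin{enumerate}
\item[(i)] The maximum in \eqref{eq:Phi} is attained, and $\ell(\theta_L)$ is nonincreasing in $L$. A parameter $\theta_L\succeq\theta$ is a maximizer if and only if
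\begin{equation}\label{eq:kkt}
(\theta'-\theta_L)\cdot(\bar V(\theta_L)-L\mathbf e)\le0\qquad\text{for all }\theta'\succeq\theta .
\end{equation}
\item[(ii)] The plan $\gamma^{\theta_L}$ is the unique solution of
\begin{equation}\label{eq:primal}
\Phi(L)=\min_{\gamma:\ A,B\le L,\ H\le2L}\ \langle c,\gamma\rangle+\eta H+\rho_1\max\{A,H-L\}+\rho_2\max\{B,H-L\}.
\end{equation}
\item[(iii)] Suppose $\rho_1,\rho_2>0$. If $L\ge L^\star$, then $\theta$ is a maximizer. If $L<L^\star$, then $\Phi(L)>F(\theta)$. In the latter case, unless $c$ is a.e.\ of the form $f(x)+g(y)$, we also have $\eta_L>\eta$ and $\gamma^{\theta_L}\ne\gamma^\theta$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Choose $M$ with $H(\nu_M)\le L/2$. Then $F(\theta')\le M+L\ell(\theta')/2$, so the continuous objective in \eqref{eq:Phi} tends to $-\infty$ at infinity and attains its maximum. Adding the optimality inequalities at two levels gives the monotonicity.

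Evaluating $J_{\theta'}$ at $\gamma^{\theta''}$ gives the supergradient inequality
\[
F(\theta')\le F(\theta'')+(\theta'-\theta'')\cdot\bar V(\theta'').
\]
It shows that \eqref{eq:kkt} is sufficient. Used in both directions, together with the continuity of $\bar V$, it also shows that the derivative of $F$ at $\theta_L$ in the direction $\theta'-\theta_L$ is $(\theta'-\theta_L)\cdot\bar V(\theta_L)$. So \eqref{eq:kkt} is necessary.

(ii) If $\gamma$ is feasible, then $v=(H,\max\{A,H-L\},\max\{B,H-L\})$ lies in $\mathcal V_L$. By \eqref{eq:cone},
\[
\langle c,\gamma\rangle+\theta\cdot v\ge J_{\theta_L}(\gamma)-L(\ell(\theta_L)-\ell(\theta))\ge\Phi(L),
\]
and equality forces $\gamma=\gamma^{\theta_L}$. Conversely, taking $\theta'-\theta_L$ to be each coordinate vector in \eqref{eq:kkt} shows that $\gamma^{\theta_L}$ is feasible. Next take
\[
\theta'=\theta+\epsilon_1\rho_1(1,-1,0)+\epsilon_2\rho_2(1,0,-1),\qquad\epsilon_1,\epsilon_2\in\{0,1\}.
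\]
Then \eqref{eq:kkt} reads $J_{\theta'}(\gamma^{\theta_L})-L(\ell(\theta')-\ell(\theta))\le\Phi(L)$. The largest of these four left-hand sides is the objective of \eqref{eq:primal} at $\gamma^{\theta_L}$.

(iii) All four generators are feasible directions at $\theta$. So \eqref{eq:kkt} holds at $\theta$ exactly when $H-A$, $H-B$, $A$ and $B$ are at most $L$. Since $H=I+A+B$, this means $L\ge L^\star$.

Now let $c$ be non-additive and suppose $\eta_L=\eta$. Both penalties of $\theta_L$ are then at least those of $\theta$, so \eqref{eq:kkt} gives $I+A\le L$ and $I+B\le L$ at $\gamma^{\theta_L}$. By \eqref{eq:gibbs} we have $I>0$, hence $A,B<L$. Taking $\theta'=\theta$ in \eqref{eq:kkt} forces $\theta_L=\theta$, so $L\ge L^\star$. Finally, if $\eta_L>\eta$ and the two plans agreed, the two identities \eqref{eq:gibbs} would make $c$ additive.
\end{proof}

\begin{rem}[Four regimes]\label{rem:regimes}
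Suppose that $\alpha=\beta$, that $c$ is symmetric and that $\rho_1=\rho_2=\rho>0$. Let $L_1$ and $L_2$ be the values of $H-A$ and $H/2$ at the parameter $(T,0,0)$. We have $L_2\le L_1$ because $H\ge2A$, and $L_1\le L^\star$ by the supergradient inequality. One may take
\[
\theta_L=\begin{cases}
(\eta,\rho,\rho)&\text{if }L\ge L^\star,\\
(\eta+2t,\rho-t,\rho-t),\text{ with $t\in[0,\rho]$ such that }H-A=L,&\text{if }L_1\le L\le L^\star,\\
(T,0,0)&\text{if }L_2\le L\le L_1,\\
(t,0,0),\text{ with $t\ge T$ such that }H=2L,&\text{if }L\le L_2 .
\end{cases}
\]
The values of $t$ exist by continuity, since $H\le F(t,0,0)/t\to0$ as $t\to\infty$. At a symmetric parameter with penalty $\rho_L$, the left side of \eqref{eq:kkt} is
\[
(T'-T_L)(H-2L)+(\rho_1'+\rho_2'-2\rho_L)(L-H+A),
\]
which is nonpositive in each case. Thus, as the sample shrinks, the penalties turn into entropy until none is left. From then on the effective plan is the bare Gibbs kernel, proportional to $e^{-c/T_L}\alpha\otimes\beta$.
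\end{rem}

\subsection{Plan-level renormalization}

The error in the rule \eqref{eq:intro} is controlled by a weak measure of concentration. With $V$ the log-densities of $\gamma^{\theta'}$, set
\[
\Delta(\theta')=\min\Big\{t\ge1:\ \gamma^{\theta'}\big(|V-\bar V(\theta')|_\infty\le t\big)\ge e^{-t}\Big\}.
\]
Markov's inequality gives $\Delta\le\max\{1,2\int|V-\bar V|_\infty d\gamma^{\theta'}\}$. It can be much smaller: for $d$ i.i.d.\ coordinates we will see that $\Delta=O(\log d)$.

\begin{thm}[Sampling renormalizes the parameters]\label{thm:renorm}
Suppose Assumption~\ref{ass:dec} holds and put $L=\log n$. Let $s<L$ satisfy $s\ge30\,\Delta(\theta_{L-s})$, and set $\lambda=\ell(\theta_{L-s})$.
\begin{enumerate}
\item[(i)] With probability at least $1-2e^{-s}$, the mass $m^n=e^{-F^n/T}$ satisfies
\[
|F^n-\Phi(L)|\le2\lambda s .
\]
\item[(ii)] For each bounded measurable $h$, with probability at least $1-2e^{-s}$,
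\[
\langle h,\gamma^n\rangle\le\log\langle e^h,\gamma^{\theta_L}\rangle+3\lambda s/\eta_L .
\]
\item[(iii)] There is an event $E$ of probability at least $1-e^{-s}$ such that
\[
\KL\big(\EE[\gamma^n|E]\,\big|\,\gamma^{\theta_L}\big)\le3\lambda s/\eta_L .
\]
\end{enumerate}
\end{thm}

\begin{proof}
\step{Step 1: An exponential inequality.}
Fix $\theta'\succeq\theta$, with densities $p,r_1,r_2$, and a bounded $h$ with $\langle e^h,\gamma^{\theta'}\rangle=1$. Set
\begin{equation}\label{eq:Pab}
P_{ij}=\frac{p(z_i,w_j)}{n^2}1_S(i,j),\qquad a_i=\frac{r_1(z_i)}n,\qquad b_j=\frac{r_2(w_j)}n .
\end{equation}
Almost surely, \eqref{eq:gibbs} holds at all pairs in $S$. For $\Gamma=\Gamma^n$, it gives
\begin{align*}
J^n_{\theta'}(\Gamma)-F(\theta')
&=\eta'\sum\Gamma\log\frac\Gamma P+\rho_1'\sum\Gamma_1\log\frac{\Gamma_1}a+\rho_2'\sum\Gamma_2\log\frac{\Gamma_2}b\\
&\ge\eta'\langle h,\gamma^n\rangle-\eta'\log|Pe^h|-\rho_1'\log|a|-\rho_2'\log|b|\\
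&\ge\eta'\langle h,\gamma^n\rangle-T'\log\frac{\eta'|Pe^h|+\rho_1'|a|+\rho_2'|b|}{T'} .
\end{align*}
Both inequalities are Jensen's. The last fraction has mean at most one. By \eqref{eq:cone}, we also have $J^n_{\theta'}(\Gamma^n)\le F^n+(\ell(\theta')-\ell(\theta))\log n$. Therefore
\begin{equation}\label{eq:exp}
\EE\exp\Big(\frac{F(\theta')-(\ell(\theta')-\ell(\theta))\log n+\eta'\langle h,\gamma^n\rangle-F^n}{T'}\Big)\le1 .
\end{equation}

\step{Step 2: A fractional moment for a smaller sample.}
From now on let $L'=L-s$, $\theta'=\theta_{L'}$, $\Delta=\Delta(\theta')$ and $(H,A,B)=\bar V(\theta')$. Consider two independent samples of size $N=\lceil e^{L'}\rceil\le2e^{L'}$. We apply Theorem~\ref{thm:equiv} to them with $\tau=2T'$.

Let $\gamma$ be $\gamma^{\theta'}$ conditioned on $G=\{|V-\bar V|_\infty\le\Delta\}$. On $G$, \eqref{eq:gibbs} gives $c\le\langle c,\gamma^{\theta'}\rangle+T'\Delta$. Conditioning multiplies each of the three densities by at most $e^\Delta$. On $G$, the log-densities of $\gamma$ are thus at most $H+2\Delta$, $A+2\Delta$ and $B+2\Delta$. Proposition~\ref{prop:kkt}(ii) gives $A,B\le L'$ and $H\le2L'$, so \eqref{eq:explicit} yields
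\begin{gather*}
\KL(\gamma|\alpha\otimes\beta)\le H+2\Delta,\qquad \mathcal C_N(\gamma)\le2\Delta+\log16,\\
\mathcal A_N(\gamma)\le\max\{A,H-L'\}+2\Delta+\log4,
\end{gather*}
and similarly for $\mathcal B_N$. By \eqref{eq:primal},
\[
\Psi_N\le\Phi(L')+T'\Delta+\tau(2\Delta+\log16).
\]
Put $W=\exp((\Phi(L')-F^N)/\tau)$. Then \eqref{eq:moments} gives $\EE W\ge\frac1{32}e^{-5\Delta/2}\ge e^{-6\Delta}$. Next apply \eqref{eq:exp} at sample size $N$ with $h=0$. Since $0\le\ell(\theta')-\ell(\theta)\le2T'$, it gives $\EE W^2\le4$. The Paley--Zygmund inequality now shows that
\begin{equation}\label{eq:PZ}
\PP\big(F^N\le\Phi(L')+14T'\Delta\big)\ge\PP\big(W\ge\tfrac12\EE W\big)\ge\tfrac1{16}e^{-12\Delta}\ge e^{-15\Delta}.
\end{equation}

\step{Step 3: Amplification.}
Form $\lfloor n/(2N)\rfloor\ge e^s/8$ disjoint blocks of $2N$ pairs. In each block, keep the $z_i$ of the first half and the $w_j$ of the second half. This produces independent copies of the problem in Step~2, all supported in $S$. Extending a block matrix by zero increases its objective by $\ell(\theta)\log(n/N)\le\ell(\theta)s$.

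The probability that the first event in \eqref{eq:PZ} fails in every block is at most $\exp(-e^{s/2}/8)\le e^{-s}$, because $s\ge30\Delta\ge30$. Also, $\Phi(L')\le\Phi(L)+s(\lambda-\ell(\theta))$ by \eqref{eq:Phi}. Hence, on an event $E$ of probability at least $1-e^{-s}$,
\begin{equation}\label{eq:upper}
F^n\le\Phi(L)+\lambda s+14T'\Delta\le\Phi(L)+2\lambda s .
\end{equation}

\step{Step 4: Conclusion.}
Apply \eqref{eq:exp} with the parameter $\theta_L$, and note that $T_L\le\ell(\theta_L)\le\lambda$. If $\langle e^h,\gamma^{\theta_L}\rangle=1$, Markov's inequality gives, with probability at least $1-e^{-s}$,
\[
\eta_L\langle h,\gamma^n\rangle\le F^n-\Phi(L)+\lambda s .
\]
Together with \eqref{eq:upper}, this proves (ii), and the case $h=0$ proves (i).

Finally, apply Jensen's inequality to \eqref{eq:exp} conditionally on an event $E'$, and take the supremum over $h$. The Donsker--Varadhan formula gives
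\begin{equation}\label{eq:DV}
\eta_L\KL\big(\EE[\gamma^n|E']\,\big|\,\gamma^{\theta_L}\big)\le\EE[F^n|E']-\Phi(L)+T_L\log\frac1{\PP(E')} .
\end{equation}
Taking $E'=E$ proves (iii).
\end{proof}

\section{Sample complexity}\label{sec:sample}

We now ask when the empirical plan estimates $\pi^\star$ itself. Along a sequence of instances, we call $\pi^n$ \emph{consistent} if $\langle h,\pi^n-\pi^\star\rangle/m\to0$ in probability for every sequence of test functions with $\|h\|_\infty\le1$. We first characterize consistency in general. We then specialize to product instances, and finally restore the diagonal for paired samples.

\subsection{Two-sided bounds on every instance}

Let $p,r_1,r_2$ be the densities of $\gamma=\gamma^\theta$, and define
\[
\psi_n=\min\Big\{1,\frac{p}{n\min\{r_1,r_2\}}\Big\},\qquad\delta_n=\int\psi_n\,d\gamma .
\]

\begin{thm}[Characterization of consistency]\label{thm:two}
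Suppose Assumption~\ref{ass:dec} holds, and let $\kappa=\min\{\eta,\rho_1,\rho_2\}/T$. For every bounded measurable $h$,
\begin{equation}\label{eq:rate}
\EE|\langle h,\pi^n-\pi^\star\rangle|\le20\,m\,\|h\|_\infty\sqrt{T\delta_n/\eta}.
\end{equation}
Moreover,
\begin{equation}\label{eq:deficit}
\frac\kappa{33}\Big(\delta_n-\frac{11}n\Big)_+\le1-\frac{\EE m^n}m\le5\delta_n .
\end{equation}
Consequently, along any sequence of instances with $n\to\infty$ and $\kappa$ bounded away from zero, $\pi^n$ is consistent if and only if $\delta_n\to0$.
\end{thm}

\begin{proof}
\step{Step 1: Preliminary bounds.}
Put $U=p/r_2$. Then $d\gamma=U\,d\alpha\,d\gamma_2$ and $\int U\,d\gamma_2=r_1$. The function $t^2/(n+t)$ is convex, so
\[
\delta_n\ge\iint\frac{U^2}{n+U}\,d\gamma_2\,d\alpha\ge\int\frac{r_1^2}{n+r_1}\,d\alpha\ge\frac1{n+1}.
\]
With the symmetric estimate, this gives
\begin{equation}\label{eq:prelim}
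\frac1n\le2\delta_n,\qquad\int\min\{1,r_i/n\}\,d\gamma\le2\delta_n\quad(i=1,2).
\end{equation}

Define $P,a,b$ by \eqref{eq:Pab} with $\theta'=\theta$. Let $M=(\eta|P|+\rho_1|a|+\rho_2|b|)/T$, so that $1-1/n\le\EE M\le1$. For a nonnegative matrix $\Pi$ supported on $S$, set
\[
\mathcal D(\Pi)=\eta\KL(\Pi|P)+\rho_1\KL(\Pi_1|a)+\rho_2\KL(\Pi_2|b).
\]
By \eqref{eq:gibbs}, $\mathcal D(t\Gamma)=t(J^n_\theta(\Gamma)-F(\theta))+T(t\log t-t+M)$. The minimizer is therefore $\Pi^n=(m^n/m)\Gamma^n$, and
\begin{equation}\label{eq:identity}
\mathcal D(\Pi^n)=T(M-m^n/m).
\end{equation}
In particular, $\EE m^n\le m$.

\step{Step 2: Upper bound on the mass deficit.}
Let $G=\{p\le n\min(r_1,r_2)\}$ and $\Pi_{ij}=P_{ij}1_G(z_i,w_j)$. Given $(z_i,w_j)$, the mean of $(\Pi_1)_i/a_i$ is at most $1+p/(nr_1)$. By conditional Jensen,
\[
\EE\sum_{ij}\Pi_{ij}\log\frac{(\Pi_1)_i}{a_i}\le\int_G\psi_n\,d\gamma,
\]
and the same holds for the columns. The remaining terms of $\mathcal D(\Pi)$ sum to $T(M-|\Pi|)$, whose mean is at most $T(\gamma(G^c)+1/n)$. Hence
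\begin{equation}\label{eq:ED}
\EE\mathcal D(\Pi^n)\le T(\delta_n+1/n)\le3T\delta_n .
\end{equation}
With \eqref{eq:identity}, this proves the upper bound in \eqref{eq:deficit}.

\step{Step 3: Test functions.}
Generalized KL dominates $\sum(\sqrt\Pi-\sqrt P)^2$. So Cauchy--Schwarz gives $\|\Pi-P\|_1^2\le2(|\Pi|+|P|)\KL(\Pi|P)$, and \eqref{eq:ED} yields
\[
\EE\|\Pi^n-P\|_1\le\sqrt{12T\delta_n/\eta}.
\]

Let $\|h\|_\infty\le1$, $G'=G\cap\{r_1\le n,\ r_2\le n\}$ and $g=hp1_{G'}$. By \eqref{eq:prelim}, the complement of $G'$ has $\gamma$-measure at most $5\delta_n$. Write the orthogonal decomposition $g=\bar g+g_1(x)+g_2(y)+g_{12}(x,y)$ in $L^2(\alpha\otimes\beta)$. Then
\[
\|g_i\|_2^2\le\int_{r_i\le n}r_i\,d\gamma\le2n\delta_n,\qquad\|g_{12}\|_2^2\le\int_{G'}p\,d\gamma\le n^2\delta_n .
\]
Among the terms indexed by $S$, $g_{12}(z_i,w_j)$ is orthogonal to all others except possibly $g_{12}(z_j,w_i)$. Each of the three centered parts of $n^{-2}\sum_Sg(z_i,w_j)$ thus has $L^2$ norm at most $\sqrt{2\delta_n}$. Adding the two truncation errors and the missing diagonal,
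\[
\EE\Big|\sum P_{ij}h(z_i,w_j)-\langle h,\gamma\rangle\Big|\le3\sqrt{2\delta_n}+10\delta_n+\frac1n\le(3\sqrt2+12)\sqrt{\delta_n}.
\]
Since $\sqrt{12}+3\sqrt2+12<20$, this proves \eqref{eq:rate}.

\step{Step 4: Lower bound.}
For scalars, $\KL(t|x)+\KL(t|y)=2\KL(t|\sqrt{xy})+(\sqrt x-\sqrt y)^2$. By data processing,
\[
\mathcal D(\Pi^n)\ge\kappa T\sum_i\big(\sqrt{(P_1)_i}-\sqrt{a_i}\big)^2 .
\]
Given $z_i$, apply Lemma~\ref{lem:hellinger} to the variables $p(z_i,w_j)/r_1(z_i)$ with $(i,j)\in S$. This gives
\[
\EE\mathcal D(\Pi^n)\ge\frac{\kappa T}6\Big(\frac1e\int\min\Big\{1,\frac p{nr_1}\Big\}d\gamma-\frac2n\Big).
\]
The same holds with $r_2$, and one of the two integrals is at least $\delta_n/2$. With \eqref{eq:identity}, this proves the lower bound in \eqref{eq:deficit}.

If $\delta_n\to0$, consistency follows from \eqref{eq:rate}. Conversely, consistency gives $m^n/m\to1$ in probability. Fatou's lemma and $\EE m^n\le m$ then give $\EE m^n/m\to1$, so $\delta_n\to0$.
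\end{proof}

\begin{rem}
For bounded costs, Proposition~\ref{prop:gibbs}(iii) gives $\delta_n\le e^{6\|c\|_\infty/\eta}/n$. So \eqref{eq:rate} contains a bound of the type proved in \cite{APP}, in expectation and for KL penalties.
\end{rem}

\subsection{The sharp threshold in high dimension}

Fix a base instance $(\alpha_0,\beta_0,c_0)$ with bounded cost, and a parameter $\theta$. The associated \emph{product instance} is
\[
\alpha=\alpha_0^{\otimes d},\qquad\beta=\beta_0^{\otimes d},\qquad c(x,y)=\sum_{k=1}^dc_0(x_k,y_k).
\]
A subscript $0$ refers to the base instance. We write $\vartheta_R$ for its renormalized parameter at level $R$, and
\[
R^\star=\big(I+\max\{A,B\}\big)(\gamma_0^\theta).
\]
By Proposition~\ref{prop:gibbs}(i) and (iii), $\gamma^{\theta'}=(\gamma_0^{\theta'})^{\otimes d}$ and $F=dF_0$. Hence $\Phi(Rd)=d\,\Phi_0(R)$, with maximizer $\vartheta_R$. The function $\Phi_0$ is convex and finite on $(0,\infty)$, hence continuous.

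\begin{cor}[Renormalization with logarithmic error]\label{cor:product}
Suppose Assumption~\ref{ass:dec} holds and $R=(\log n)/d\ge R_0>0$. There is a constant $C$, depending only on $\theta$, $\|c_0\|_\infty$ and $R_0$, such that for $d\ge C$,
\[
\KL\big(\EE\gamma^n\,\big|\,(\gamma_0^{\vartheta_R})^{\otimes d}\big)\le C\log d .
\]
For each $h_0$ with $\|h_0\|_\infty\le1$, with probability at least $1-1/d$,
\[
|F^n-d\,\Phi_0(R)|\le C\log d,\qquad
\Big|\int\frac1d\sum_{k}h_0(x_k,y_k)\,d\gamma^n-\langle h_0,\gamma_0^{\vartheta_R}\rangle\Big|\le C\sqrt{\frac{\log d}d}.
\]
\end{cor}

\begin{proof}
For every $\theta'\succeq\theta$, the vector $V-\bar V$ is a sum of $d$ independent centered vectors with entries bounded by $6\|c_0\|_\infty/\eta$. A centered Gaussian vector with the same covariance lies in the unit ball with probability at least $d^{-3/2}/C$. Proposition~\ref{prop:zaitsev}, with $t$ a large multiple of $\log d$, therefore gives $\Delta(\theta')\le C\log d$ uniformly in $\theta'$.

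Apply Theorem~\ref{thm:renorm} with $s$ a large multiple of $\log d$. For large $d$ we have $s\le L/2$. Since $0\le F_0\le\|c_0\|_\infty$, \eqref{eq:Phi} then gives $\lambda\le\ell(\theta)+2\|c_0\|_\infty/R_0$. Part (i) gives the bound on $F^n$. For the averages, use part (ii) with
\[
h=\pm t\sum_k\big(h_0(x_k,y_k)-\langle h_0,\gamma_0^{\vartheta_R}\rangle\big),\qquad t=\sqrt{\log d/d},
\]
and Hoeffding's bound $\log\langle e^h,\gamma^{\theta_L}\rangle\le dt^2/2$.

The uniform matrix on $S$ shows that $F^n\le d\|c_0\|_\infty+\eta\log2$ always. So \eqref{eq:upper} gives $\EE F^n\le\Phi(L)+C\log d$. The relative entropy bound follows from \eqref{eq:DV}, with $E'$ the whole sample space.
\end{proof}

If $\rho_1,\rho_2>0$, $c_0$ is not additive and $R<R^\star$ is fixed, the plan in Corollary~\ref{cor:product} is at relative entropy of order $d$ from the intended plan, by Proposition~\ref{prop:kkt}(iii).

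An estimator that knows the product structure can of course do better than $\pi^n$. To compare all estimators at a given instance, we perturb the instance without changing its mean. A \emph{centered prior} is a random pair $(\tilde\alpha,\tilde\beta)$ of probability measures with $\EE[\tilde\alpha\otimes\tilde\beta]=\alpha\otimes\beta$. Let $\tilde\pi$ be its optimal plan for the same $c$ and $\theta$. An estimator $\hat\pi$ observes $n$ independent points from each of $\tilde\alpha$ and $\tilde\beta$, and it may know the prior. Its risk is
\[
\sup_{\|h\|_\infty\le1}\EE|\langle h,\hat\pi-\tilde\pi\rangle|/m .
\]
The deterministic pair $(\alpha,\beta)$ is itself a centered prior.

\begin{thm}[Sharp sample complexity for all estimators]\label{thm:threshold}
Let $\rho_1,\rho_2>0$, and let $d\to\infty$ with $(\log n)/d\to R>0$. The two samples are independent. In each of the following cases there is $\varepsilon>0$ such that, for large $d$:
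\begin{enumerate}
\item[(i)] If $R>R^\star$, the empirical plan has risk at most $e^{-\varepsilon d}$ under every centered prior.
\item[(ii)] If $R<R^\star$, then $m^n\le e^{-\varepsilon d}m$ with probability tending to one. Moreover, there is a centered prior under which every estimator has risk at least $\varepsilon$.
\end{enumerate}
\end{thm}

\begin{proof}
\step{Step 1: Above the threshold.}
Under $\gamma^\theta$, $\log(p/r_i)$ is a sum of $d$ bounded i.i.d.\ variables of mean at most $R^\star$. By Hoeffding's inequality, $\delta_n$ is exponentially small in $d$.

Use tildes for the quantities of the random instance, and set
\[
X_0=\frac{mp}{\tilde m\tilde p},\qquad X_i=\frac{mr_i}{\tilde m\tilde r_i}\quad(i=1,2),\qquad\Pi=\frac{\tilde\pi}m .
\]
Almost surely, both identities \eqref{eq:gibbs} hold $(\tilde\alpha\otimes\tilde\beta)$-a.e. Subtracting them gives $X_0^\eta X_1^{\rho_1}X_2^{\rho_2}=1$. Since the prior is centered,
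\[
\EE\int X_i\,d\Pi=1\quad(i=0,1,2),\qquad\EE\int X_0\psi_n\,d\Pi=\delta_n .
\]
The arithmetic--geometric mean inequality gives $\EE\tilde m\le m$. Let $K\ge1$. Where all $X_i\le K$, we have $1/X_0\le K^{T/\eta-1}$. Since $\tilde p/\tilde r_i=(X_i/X_0)\,p/r_i$, on this set
\[
\tilde\psi_n\le K^{T/\eta}\psi_n\le K^{2T/\eta}X_0\psi_n .
\]
On its complement we use Markov's inequality. With $K=\delta_n^{-\eta/(3T)}$,
\[
\EE[\tilde m\tilde\delta_n]/m\le3/K+K^{2T/\eta}\delta_n\le4\,\delta_n^{\eta/(3T)}.
\]
Apply \eqref{eq:rate} conditionally on the instance, and then Cauchy--Schwarz. The risk is at most $40\sqrt{T/\eta}\;\delta_n^{\eta/(6T)}$, which proves (i).

\step{Step 2: Two priors below the threshold.}
The bound on $m^n$ follows from Corollary~\ref{cor:product} and $\Phi_0(R)>F_0(\theta)$.

Choose $R'\in(R,R^\star)$ and an integer $k\ge2$ with $(k+1)R<kR'$. Put $N=\lceil e^{R'd}\rceil$. Fix distinct positive weights $t^0_1,\dots,t^0_k$ with sum one. The map $t\mapsto(\sum_lt_l^{\,j})_{1\le j\le k}$ has an invertible Vandermonde-type Jacobian at $t^0$. By the inverse function theorem, there are $a>0$ and positive weights $t^1$ with sum $1-a$ and the same power sums of orders $2,\dots,k$ as $t^0$.

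Draw points $\zeta_{il}$ independently from $\alpha$, for $i\le N$ and $l\le k$. Define
\[
\tilde\alpha^0=\frac1N\sum_{i,l}t^0_l\,\delta_{\zeta_{il}},\qquad
\tilde\alpha^1=a\,\alpha+\frac1N\sum_{i,l}t^1_l\,\delta_{\zeta_{il}} .
\]
Construct $\tilde\beta^0,\tilde\beta^1$ independently in the same way. Both priors are centered, and so is their equal mixture. By \eqref{eq:compare}, $\tilde m^1\ge a^2m$. The empirical measure of the $kN$ points $\zeta_{il}$ dominates $\tilde\alpha^0/k$, so \eqref{eq:compare} also gives $\tilde m^0\le k^2m^{kN}$. Since $R'<R^\star$, we conclude that $\tilde m^0/m\to0$ in probability.

\step{Step 3: The priors are indistinguishable.}
Under hypothesis $b\in\{0,1\}$, a draw first selects a cell $i$ uniformly. It then selects label $l$ with probability $t^b_l$, or else a fresh point from $\alpha$. Group together the draws that select the same cell and label. After averaging over the prior, the groups receive i.i.d.\ values from $\alpha$. The law of the sample is thus determined by the law of this partition.

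Consider a cell that receives at most $k$ draws. The probability that their partition is at least as coarse as a given partition $\sigma$ is
\[
\prod_{C\in\sigma,\ |C|\ge2}\ \sum_l(t^b_l)^{|C|},
\]
which does not depend on $b$. By M\"obius inversion, neither does the law of the partition in that cell. Some cell receives more than $k$ draws with probability at most $n^{k+1}/N^k$. The two laws of the data are therefore at total variation distance at most $2n^{k+1}/N^k\to0$.

Hence the two error probabilities of the test $\{\langle1,\hat\pi\rangle\ge a^2m/2\}$ sum to at least $1-o(1)$. Outside an event of probability $o(1)$, an error of the test forces $|\langle1,\hat\pi-\tilde\pi\rangle|\ge a^2m/4$. The risk under the mixture is at least $a^2/8-o(1)$.
\end{proof}

\subsection{Paired samples}\label{sec:paired}

We return to the estimator of \cite{APP}, which keeps the diagonal. Consider a product instance with $\xi=\xi_0^{\otimes d}$, where $\xi_0$ couples $\alpha_0$ and $\beta_0$. Define
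\[
\Lambda(R)=\eta R+\max_{t\ge T}\Big\{-t\log\int e^{-c_0/t}d\xi_0-R\,(t-T)\Big\}.
\]
The subscripts ``off'' and ``diag'' refer to the off-diagonal and diagonal entries.

\begin{thm}[Memorization transition]\label{thm:paired}
Let $d\to\infty$ with $(\log n)/d\to R>0$. Then $F^n/d\to\min\{\Phi_0(R),\Lambda(R)\}$ in probability. Moreover, for some $\varepsilon>0$ and with probability tending to one:
\begin{enumerate}
\item[(i)] if $\Lambda(R)>\Phi_0(R)$, then $\|\pi^n-\pi^n_{\rm off}\|_{\rm TV}\le e^{-\varepsilon d}m^n$;
\item[(ii)] if $\Lambda(R)<\Phi_0(R)$, then $\sum_i\Gamma^n_{ii}\ge1-e^{-\varepsilon d}$.
\end{enumerate}
In particular, suppose $\rho_1,\rho_2>0$ and $R>R^\star$. Then $\pi^n$ is consistent if $\Lambda(R)>F_0(\theta)$ and inconsistent if $\Lambda(R)<F_0(\theta)$, whereas $\pi^n_{\rm off}$ is consistent in both cases.
\end{thm}

\begin{proof}
\step{Step 1: Splitting the matrix.}
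The matrix $\Gamma^n$ satisfies \eqref{eq:gibbs} on $[n]^2$. Conditioning it on a set $S$ multiplies its three densities by at most $1/\Gamma^n(S)$. Hence $F^n_S\le F^n-T\log\Gamma^n(S)$, that is, $m^n\Gamma^n(S)\le m^n_S$. It follows that
\begin{equation}\label{eq:split}
\max\{m^n_{\rm off},m^n_{\rm diag}\}\le m^n\le m^n_{\rm off}+m^n_{\rm diag},\qquad
\Gamma^n({\rm off})\le\frac{m^n_{\rm off}}{m^n_{\rm diag}} .
\end{equation}
By \eqref{eq:growth}, we also have
\begin{equation}\label{eq:split2}
\eta\KL(\Gamma^n_{\rm off}|\Gamma^n)\le T\log\frac{m^n}{m^n_{\rm off}}\le T\,\frac{m^n_{\rm diag}}{m^n_{\rm off}} .
\end{equation}

\step{Step 2: The two exponents.}
Corollary~\ref{cor:product} gives $F^n_{\rm off}/d\to\Phi_0(R)$. Direct minimization on the diagonal gives
\[
F^n_{\rm diag}=\eta\log n-T\log\Big(\frac1n\sum_ie^{-c(z_i,w_i)/T}\Big).
\]
The second term is the empirical value of an auxiliary product instance. Its first marginal is $\xi$, its second space is a single point, and its parameter is $(T,0,0)$. For this instance,
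\[
F_0(\theta')=-t\log\int e^{-c_0/t}d\xi_0,\qquad t=\eta'+\rho_1' .
\]
For given $t\ge T$, the smallest admissible value of $\ell(\theta')-2T$ is $t-T$. So Corollary~\ref{cor:product} also gives $F^n_{\rm diag}/d\to\Lambda(R)$.

The limit of $F^n/d$ and claims (i)--(ii) now follow from \eqref{eq:split}, \eqref{eq:split2} and Pinsker's inequality. If $R>R^\star$, then $\Phi_0(R)=F_0(\theta)$ and $\delta_n\to0$, so $\pi^n_{\rm off}$ is consistent by Theorem~\ref{thm:two}. In case (i), $\pi^n$ is then consistent too. In case (ii), $m^n/m\to\infty$.
\end{proof}

In the two examples below, $\rho_1,\rho_2>0$, the marginals are uniform on a finite cyclic group, and $c_0$ depends only on $y-x$. Proposition~\ref{prop:gibbs} then gives $\gamma_0^\theta\propto e^{-c_0/\eta}$.

\begin{rem}[Pairing can cost an exponential factor]
Take the Hamming cost on $\{0,1\}$. For independent samples, the threshold is
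\[
R^\star=\log\frac2{1+e^{-1/\eta}}-\frac1{\eta(1+e^{1/\eta})}.
\]
If $w_i=z_i$, as in the self-transport terms of a Sinkhorn divergence, then $\Lambda(R)=\eta R$. The threshold becomes $\log\frac2{1+e^{-1/\eta}}$. For large $\eta$, the two exponents are equivalent to $1/(8\eta^2)$ and $1/(2\eta)$. The bound of \cite{APP} charges only a logarithmic factor for pairing because its constant already exceeds both scales.
\end{rem}

\begin{rem}[More samples can destroy consistency]
On $\mathbb Z/K\mathbb Z$, let $c_0$ equal $0$ if $y=x$, $3M$ if $y=x+1$, and $M$ otherwise, where $M>(\eta+T)\log2$. Under $\xi_0$, let $y-x$ be uniform on $\{0,1\}$ and independent of $x$. As $K\to\infty$, we have $F_0(\theta)\to M$ and $R^\star\to0$, while $\Lambda$ does not depend on $K$.

The function $-t\log\frac{1+e^{-3M/t}}2$ tends to $3M/2$ as $t\to\infty$, so $\Lambda(R_1)>M$ for some small $R_1\in(0,\log2)$. The same function is at most $t\log2$, so $\Lambda(\log2)\le(\eta+T)\log2<M$. For large $K$, the empirical plan is therefore consistent at rate $R_1$, inconsistent at rate $\log2$, and consistent again at all sufficiently large rates.
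\end{rem}

\section{Conclusion}

With KL penalties, the effect of sampling on unbalanced entropic OT reduces to the constraints between the entries, the marginals and the total mass of a matrix. On every instance, these constraints define a convex problem that describes the empirical plan up to constants. When the log-densities concentrate, their Lagrange multipliers shift $(\eta,\rho_1,\rho_2)$, and the sample complexity is the point at which the multipliers vanish.

For applications, this means that an undersampled plan does not have the parameters given to the solver: its effective entropy is larger, and its total mass is too small. For paired data, removing the diagonal restores the threshold of independent sampling. Open questions include the limiting behavior inside the critical window, divergences without the scaling property of KL, and the bias that renormalization induces when the cost is learned from samples.

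\appendix
\section{Convexity and concentration bounds}

The first lemma is Csisz\'ar's projection argument \cite{Cs}.

\begin{lemma}[Entropic growth]\label{lem:csiszar}
Let $\mu$ be a probability measure and $\eta>0$. Let $\mathcal G\ge0$ be a convex functional on probability measures, lower semicontinuous in total variation. If $\mathcal J=\mathcal G+\eta\KL(\cdot|\mu)$ is finite somewhere, it has a unique minimizer $\gamma$, and $\mathcal J(\nu)\ge\mathcal J(\gamma)+\eta\KL(\nu|\gamma)$ for all $\nu$.
\end{lemma}

\begin{proof}
Let $\nu_t=t\nu+(1-t)\nu'$. We have
\[
t\KL(\nu|\mu)+(1-t)\KL(\nu'|\mu)=\KL(\nu_t|\mu)+t\KL(\nu|\nu_t)+(1-t)\KL(\nu'|\nu_t).
\]
By convexity of $\mathcal G$,
\[
t\mathcal J(\nu)+(1-t)\mathcal J(\nu')\ge\inf\mathcal J+\eta t\KL(\nu|\nu_t)+\eta(1-t)\KL(\nu'|\nu_t).
\]
With $t=1/2$, Pinsker's inequality shows that minimizing sequences are Cauchy in total variation. This gives existence and uniqueness. Now take $\nu'=\gamma$, divide by $t$ and let $t\to0$, using the lower semicontinuity of $\KL$.
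\end{proof}

\begin{lemma}[Hellinger deviation of an empirical mean]\label{lem:hellinger}
Let $U,U_1,U_2,\dots\ge0$ be i.i.d.\ with mean one. Let $n\ge2$, $n'\in\{n-1,n\}$ and $\bar U=\frac1n\sum_{j\le n'}U_j$. With $\delta=\EE[U\min\{1,U/n\}]$,
\[
6\,\EE\big(\sqrt{\bar U}-1\big)^2\ge\frac\delta e-\frac2n .
\]
\end{lemma}

\begin{proof}
Let $\phi(x)=e^{-x}-1+x$. We have $\phi(x)\le x^2$ for $|x|\le1$ and $\phi(x)\le x$ for $x\ge1$. Treating $t\le2$ and $t\ge2$ separately gives $\phi(t-1)\le6(\sqrt t-1)^2$ for all $t\ge0$.

For $x\ge0$ we also have $\phi(x)\ge x\min\{1,x\}/e$. Hence
\[
\EE e^{-\bar U}\ge\big(\EE e^{-U/n}\big)^n\ge\Big(1-\frac1n+\frac\delta{en}\Big)^n\ge\Big(1-\frac1n\Big)^{n-1}\Big(1-\frac1n+\frac\delta e\Big).
\]
Since $(1-1/n)^{n-1}\ge1/e$ and $\EE\bar U\ge1-1/n$, we obtain $\EE\phi(\bar U-1)\ge\delta/e-2/n$.
\end{proof}

\begin{prop}[Zaitsev {\cite[Theorem~1.1]{Za}}, bounded case in $\mathbb R^3$]\label{prop:zaitsev}
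Let $Z$ be a finite sum of independent centered random vectors in $\mathbb R^3$, each of Euclidean norm at most $b$. Let $Z'$ be a centered Gaussian vector with the same covariance. There is a universal constant $C$ such that, for every Borel set $E$ and every $t>0$,
\[
\PP\big(\operatorname{dist}(Z,E)\le t\big)\ge\PP(Z'\in E)-Ce^{-t/(Cb)} .
\]
\end{prop}

\end{document}
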